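# A weighted Brenier theorem for the Martínez-Legaz subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** By Brenier's theorem, the subgradients of a convex function can be given any prescribed distribution. Suzuki and Kuroiwa showed that solution sets in non-essentially quasiconvex programming are described by the Martínez-Legaz subdifferential $\partial^M$, whose elements are half-spaces. We ask which distributions these half-spaces can have.

Let $\mu$ be a finite measure with full support in an open convex set $\Omega\subset\mathbb R^n$ that vanishes on Lipschitz hypersurfaces. Let $\nu$ be any finite measure on the closed half-spaces meeting $\Omega$. We prove that there is exactly one nonnegative upper semicontinuous quasiconvex function $f$ with domain $\Omega$ such that a selection of $\partial^Mf$ carries $f\mu$ to $\nu$. For a Baire generic probability measure $\nu$, this function is locally constant $\mu$-almost everywhere and is not essentially quasiconvex. For bounded $\Omega$, a condition of Brunn–Minkowski type makes it essentially quasiconvex. For atomless $\nu$, we also characterize by essential quasiconvexity when $\mu$ and $\nu$ have exactly one coupling in which each point lies in its half-space.

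**Keywords** quasiconvex programming · solution set · subdifferential · mass transport

**Mathematics Subject Classification** 90C26 · 49Q22 · 52A20

## 1 Introduction

We consider the family of problems

$$(P_H)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in H,\end{cases}$$

where $f$ is an upper semicontinuous (usc) quasiconvex function on $\mathbb R^n$ and $H=\{y\mid\langle v,y\rangle\ge t\}$ is a closed half-space. The subdifferential of Martínez-Legaz [15] records their solutions:

$$(v,t)\in\partial^Mf(x)\iff x\text{ solves }(P_H).$$

In [19], Suzuki and Kuroiwa use it to characterize the solution set over an arbitrary convex set. Their result covers non-essentially quasiconvex functions, for which the earlier characterizations by the Greenberg–Pierskalla subdifferential [8] fail.

They also recall that $\partial^M$ is a $c$-subdifferential in the sense of Moreau [17], for a coupling $\bar c$ with values $0$ and $-\infty$. Since $c$-subdifferentials carry optimal transport plans, it is natural to ask for an analogue of Brenier's theorem [3,16]. Given a distribution $\mu$ of points and a distribution $\nu$ of half-spaces, is there a quasiconvex function whose subgradients send one to the other? This question does not appear to have been considered.

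In this literal form the question is degenerate. Either $\mu$ and $\nu$ cannot be coupled so that each point lies in its half-space, or the subdifferential of a constant function already carries the coupling. However, $\partial^Mf$ depends only on how the values of $f$ are ordered, so the values themselves are free to serve as a weight. This leads to the equation

$$T(x)\in\partial^Mf(x),\qquad T_\#(f\mu)=\nu. \tag{1}$$

It says that, when the feasible set is drawn from $\nu$, the density of the solution is the objective function itself.

Suppose that $\mu$ is finite, has full support in an open convex set $\Omega$, and vanishes on Lipschitz hypersurfaces. We show that, for every finite measure $\nu$ on the half-spaces meeting $\Omega$, equation (1) determines exactly one nonnegative usc quasiconvex $f$ with domain $\Omega$. Both features of [19] are needed. The statement is false for the Greenberg–Pierskalla subdifferential, and for generic $\nu$ the solution is not essentially quasiconvex.

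Section 2 fixes notation and gives an example of the obstruction. Section 3 solves (1) and describes the generic solution. Section 4 treats essentially quasiconvex functions and relates the results to the Minkowski problem and to earlier work.

## 2 Preliminaries

Let $\mathbb H=S^{n-1}\times\mathbb R$. We identify $(v,t)\in\mathbb H$ with the half-space $H=\{y\mid\langle v,y\rangle\ge t\}$. For an open convex set $K$ with support function $h_K$, put

$$\mathbb H_K=\{H\in\mathbb H\mid H\cap K\ne\emptyset\}=\{(v,t)\mid t<h_K(v)\}.$$

This is an open subset of $\mathbb H$. For a function $f$, put $\hat f(H)=\inf_Hf$. If $f$ is usc, so is $\hat f$. We use only the normalized elements of the Martínez-Legaz subdifferential:

$$\partial^Mf(x)=\{H\in\mathbb H\mid x\in H,\ \hat f(H)=f(x)\}.$$

By [19, Theorem 4.3], a unit vector $v$ belongs to the Greenberg–Pierskalla subdifferential $\partial^{GP}f(x)$ exactly when $(v,\langle v,x\rangle)\in\partial^Mf(x)$.

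The measures $m$, $\mu$, $\nu$ and $\sigma$ below are finite Borel measures. A measure on $\mathbb R^n$ is called *regular* if it vanishes on every Lipschitz hypersurface, that is, on the graph of every Lipschitz function over a hyperplane. On $\mathbb H$ we require the same in smooth charts. Absolutely continuous measures are regular. A regular measure on $\mathbb R^n$ has no atoms and vanishes on the boundary of every convex set. We use the following elementary fact.

**(C)** If $C$ is a nonempty open cone and no two points of a set $E$ differ by an element of $C$, then $E$ lies in a Lipschitz hypersurface.

**Standing assumptions.** The set $\Omega\subset\mathbb R^n$ is nonempty, open and convex. The measure $\mu$ is regular, concentrated on $\Omega$, and positive on every nonempty open subset of $\Omega$.

Let $Q(\Omega)$ be the set of usc quasiconvex functions $f:\mathbb R^n\to[0,\infty]$ with $\operatorname{dom}f=\Omega$. Such a function is *essentially quasiconvex* if every local minimizer in $\Omega$ is a global minimizer. A *plateau* is a set $\{f=\lambda\}$, with $\lambda<\infty$, that has interior points.

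For a measure $m$ on $\mathbb R^n$ and a measure $\nu$ on $\mathbb H$, let $\Pi(m,\nu)$ be the set of measures with marginals $m$ and $\nu$ that are concentrated on the closed set $\{(x,H)\mid x\in H\}$. We call its elements *plans*. It is compact and metrizable in the narrow topology. A plan is *carried by* $\partial^Mf$ if $H\in\partial^Mf(x)$ for almost every $(x,H)$.

**Lemma 2.1**

(i) *If $f,g\in Q(\Omega)$ and $f\le g$ $\mu$-a.e., then $f\le g$ everywhere.*

(ii) *Let $f\in Q(\Omega)$. Then $\mu$-almost every point of a set $\{f=\lambda\}$ is interior to it. Moreover, $f$ is essentially quasiconvex if and only if it has no plateau with $\lambda>\inf f$.*

(iii) *Let $f$ be usc. If one plan in $\Pi(m,\nu)$ is carried by $\partial^Mf$, then all are.*

*Proof* (i) The open set $\{g<\lambda\}\setminus\operatorname{cl}\{f<\lambda\}$ is null, hence empty. Since both strict sublevel sets are open and convex, $\{g<\lambda\}\subset\{f<\lambda\}$.

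(ii) The set $\{f=\lambda\}$ is a difference of two convex sets, so its boundary is null. Its interior points are local minimizers. Conversely, let $x$ be a local minimizer with $f(x)=\lambda<\infty$, and let $f(y)<\lambda$. The points of the open segment $(x,y)$ are interior to $\{f\le\lambda\}$. Those near $x$ are therefore interior to $\{f=\lambda\}$.

(iii) For $x\in H$, the quantity $\arctan f(x)-\arctan\hat f(H)$ is nonnegative, and it vanishes exactly when $H\in\partial^Mf(x)$. Its integral depends only on the marginals. ∎

Our model is the following result.

**Theorem 2.1** [3,16] *Let $m$ and $m'$ be probability measures on $\mathbb R^n$, with $m$ absolutely continuous. There is a convex function $f$ with $(\nabla f)_\#m=m'$, and $\nabla f$ is unique $m$-a.e.*

The literal quasiconvex analogue is false.

*Example 2.1* Let $\mu$ be Lebesgue measure on $\Omega=(0,3)$. Let $\nu$ be the measure on the half-lines $[t,\infty)$ with density $t$ on $(0,1)$, a unit atom at $t=1$, and density $t-1$ on $(2,3)$. Both measures have mass $3$. The half-lines with $t>2$ have mass $3/2$, but their union has $\mu$-measure $1$. Hence $\Pi(\mu,\nu)=\emptyset$.

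Greenberg–Pierskalla subgradients fail even if $\mu$ is given a weight, since a map of the form $x\mapsto(v(x),v(x)x)$ cannot produce the atom.

## 3 Transport by the Martínez-Legaz subdifferential

We first solve (1) with a plan in place of the map $T$. The following lemma produces the quasiconvex function.

**Lemma 3.1** *Let $u:\Omega\to[0,\infty)$ be Borel. Let $e(H)$ be its $\mu$-essential infimum on $H$, with $e(H)=\infty$ if $\mu(H)=0$, and put*

$$\tilde u(x)=\sup\{e(H)\mid x\in H\}.$$

*Then $\tilde u\in Q(\Omega)$ and $\tilde u\le u$ $\mu$-a.e. Suppose further that $m\ll\mu$, that $\pi\in\Pi(m,\nu)$, and that $u(x)\le e(H)$ $\pi$-a.e. Then $\tilde u=u$ $m$-a.e., and $\pi$ is carried by $\partial^M\tilde u$.*

*Proof* Let $C_\lambda$ be the closed convex hull of the support of $\mu|_{\{u<\lambda\}}$. Hyperplanes are null, so $e(H)<\lambda$ if and only if $\operatorname{int}H$ meets $C_\lambda$. Thus $e$ is usc, and

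$$\tilde u(x)=\max_{v\in S^{n-1}}e(v,\langle v,x\rangle).$$

It follows that $\{\tilde u<\lambda\}=\operatorname{int}C_\lambda$, an open convex subset of $\Omega$. This set contains almost all of $\{u<\lambda\}$, so $\tilde u\le u$ a.e. The domain of $\tilde u$ is then an open convex subset of $\Omega$ of full measure, so it equals $\Omega$.

Under the further assumptions, $\pi$-almost every $(x,H)$ satisfies

$$\tilde u(x)\le u(x)\le e(H)\le\inf_H\tilde u\le\tilde u(x).$$

This gives both remaining assertions. ∎

**Theorem 3.1** *For every measure $\nu$ on $\mathbb H_\Omega$, there is exactly one $f\in Q(\Omega)$ such that $\partial^Mf$ carries a plan in $\Pi(f\mu,\nu)$. If $f'$ corresponds to another such pair $(\mu',\nu')$ on the same $\Omega$, with $\mu\ge\mu'$ and $\nu\le\nu'$, then $f\le f'$.*

We call $f$ the *potential* of $(\mu,\nu)$.

*Proof* Let $\mathcal U$ be the set of nonnegative $u\in L^1(\mu)$ with $\Pi(u\mu,\nu)\neq\emptyset$. Since $\mu(H)>0$ on $\mathbb H_\Omega$, the measure $1_H(x)\mu(H)^{-1}\,d\mu(x)\,d\nu(H)$ provides an element $u_0\in\mathcal U$.

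By the de la Vallée-Poussin lemma, there is a strictly convex, superlinear $C^1$ function $\phi\ge0$ with $\int\phi(u_0)\,d\mu<\infty$. We minimize $\int\phi(u)\,d\mu$ over $\mathcal U$. A minimizing sequence is uniformly integrable, and the corresponding plans are tight. Along a subsequence, the densities converge weakly in $L^1(\mu)$ and the plans converge narrowly. By weak lower semicontinuity, we obtain a minimizer $u$ and a plan $\pi\in\Pi(u\mu,\nu)$.

We claim that $u(x)\le e(H)$ $\pi$-a.e. Otherwise there are $0<a<b<c$ and $\delta>0$ such that

$$E=\{(x,H)\mid b<u(x)<c,\ \mu(H\cap\{u<a\})>\delta\}$$

has positive measure. Let $w\mu$ and $\nu_E$ be the marginals of $\pi|_E$. Define

$$d\pi_1=\frac{1_{H\cap\{u<a\}}(x)}{\mu(H\cap\{u<a\})}\,d\mu(x)\,d\nu_E(H),$$

and let $w_1\mu$ be its first marginal. The functions $w$ and $w_1$ are bounded and have integral $\pi(E)$. They vanish outside $\{b<u<c\}$ and $\{u<a\}$, respectively.

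For $0<\varepsilon<1$, the plan $\pi+\varepsilon(\pi_1-\pi|_E)$ shows that $u+\varepsilon(w_1-w)\in\mathcal U$. The right derivative of the functional at $\varepsilon=0$ is

$$\int\phi'(u)(w_1-w)\,d\mu\le(\phi'(a)-\phi'(b))\,\pi(E)<0.$$

This contradiction proves the claim.

By Lemma 3.1, $f=\tilde u$ equals $u$ a.e. on $\{u>0\}$, and $\partial^Mf$ carries $\pi$. Since $0\le f\le u$ a.e., the two functions also agree a.e. on $\{u=0\}$. This proves existence.

For the comparison, let $\pi$ and $\pi'$ be plans for $f$ and $f'$. Fix $\lambda>0$, and put

$$A=\{x\mid f'(x)<\lambda\le f(x)\},\qquad B=\{H\mid \hat f'(H)<\lambda\le\hat f(H)\}.$$

For $\pi$-almost every pair, $x\in A$ implies $H\in B$. For $\pi'$-almost every pair, $H\in B$ implies $x\in A$. Hence

$$\int_Af\,d\mu\le\nu(B)\le\nu'(B)\le\int_Af'\,d\mu'\le\int_Af'\,d\mu .$$

Since $f'<f$ on $A$, we get $\mu(A)=0$. Taking all rational $\lambda$ and using Lemma 2.1 (i), we obtain $f\le f'$. Uniqueness is the case $(\mu',\nu')=(\mu,\nu)$. ∎

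A point of a plateau may have many subgradients, so a plan carried by $\partial^Mf$ need not come from a map. The next theorem shows that most plans do.

**Theorem 3.2** *Suppose that $\Pi(m,\nu)\ne\emptyset$.*

(i) *If $m$ is regular, the plans $(\mathrm{id},T)_\#m$ induced by Borel maps $T:\mathbb R^n\to\mathbb H$ form a residual subset of $\Pi(m,\nu)$.*

(ii) *If $\nu$ is regular, the same holds for the plans $(S,\mathrm{id})_\#\nu$ induced by Borel maps $S:\mathbb H\to\mathbb R^n$.*

*Proof* (i) Write $\pi_x$ for the conditional measures of a plan $\pi$. For $V$ in a countable base of $\mathbb H$, put $u_\pi^V(x)=\pi_x(V)$.

The map $\pi\mapsto u^V_\pi$ is continuous into $L^2(m)$ with its weak topology. Indeed, the marginals are fixed, so in $\int\psi(x)1_V(H)\,d\pi$ both factors can be approximated in $L^2$ by bounded continuous functions, uniformly in $\pi$. Hence $\pi\mapsto\|u^V_\pi\|_2$ is lower semicontinuous, and its points of continuity are residual. We obtain a residual set of plans $\pi$ such that

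$$\pi_k\to\pi\quad\text{implies}\quad\|u^V_{\pi_k}-u^V_\pi\|_2\to0\ \text{ for every basic }V. \tag{2}$$

Suppose that such a plan is not induced by a map. Then, for $x$ in a set of positive measure, the support of $\pi_x$ contains distinct half-spaces $H_1,H_2$, both containing $x$.

Put $\Phi(x,(v,t))=\langle v,x\rangle-t$. The differentials $D_x\Phi(x,H_i)$ are nonzero. If $\Phi(x,H_1)=\Phi(x,H_2)=0$, they are not positive multiples of each other. Hence there is a direction $d\ne0$ such that

- $\Phi(x,H_1)>0$ or $D_x\Phi(x,H_1)d>0$;
- $\Phi(x,H_2)>0$ or $D_x\Phi(x,H_2)d<0$.

By continuity, there are a ball $U\ni x$, disjoint basic sets $V_i\ni H_i$, and an open cone $C\ni d$ with $0\notin C$, with the following property. Whenever $z,z'\in U$ and $z'-z\in C$,

$$z\in H\in V_1\ \Longrightarrow\ z'\in H,\qquad z'\in H\in V_2\ \Longrightarrow\ z\in H. \tag{3}$$

These data can be chosen from a countable family. Thus, for one choice and some $\delta>0$, the set

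$$E=\{x\in U\mid\pi_x(V_1)\ge\delta,\ \pi_x(V_2)\ge\delta\}$$

has positive measure.

Fix $k$. Take a maximal family of pairs $(A_j,B_j)$ of Borel subsets of $E$, all mutually disjoint, such that

$$m(A_j)=m(B_j)>0,\qquad B_j-A_j\subset C,\qquad\operatorname{diam}(A_j\cup B_j)\le1/k .$$

The family is countable, and it covers almost all of $E$. Otherwise, restrict $m$ to a piece of the remainder with positive measure and diameter at most $1/k$. By regularity and (C), the support of this restriction has two points that differ by an element of $C$. Since $m$ has no atoms, small neighbourhoods of these points yield another pair, contrary to maximality.

Define

$$p_j=\frac{\delta\,1_{A_j\times V_1}}{\pi_x(V_1)}\,\pi,\qquad q_j=\frac{\delta\,1_{B_j\times V_2}}{\pi_x(V_2)}\,\pi .$$

Their first marginals are $\delta m|_{A_j}$ and $\delta m|_{B_j}$, and $\sum_j(p_j+q_j)\le\pi$. Let $\alpha_j$ and $\beta_j$ be their second marginals, and put

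$$\pi_k=\pi+\sum_j\left(\frac{m|_{B_j}}{m(B_j)}\otimes\alpha_j+\frac{m|_{A_j}}{m(A_j)}\otimes\beta_j-p_j-q_j\right).$$

This measure is nonnegative and has marginals $m$ and $\nu$. By (3), it is a plan. It is obtained from $\pi$ by moving mass a distance at most $1/k$, so $\pi_k\to\pi$. But $|u^{V_1}_{\pi_k}-u^{V_1}_\pi|=\delta$ a.e. on $E$, which contradicts (2).

(ii) The differential of $\Phi(x,\cdot)$ at $(v,t)$ is the form $(w,s)\mapsto\langle w,x\rangle-s$ on $v^\perp\times\mathbb R$. It is nonzero, and distinct points $x$ with $\langle v,x\rangle=t$ give nonproportional forms. These are the only properties of the smooth function $\Phi$ used in (i). The same proof therefore applies in charts of $\mathbb H$, with the variables interchanged. ∎

We can now solve (1).

**Corollary 3.1** *For every measure $\nu$ on $\mathbb H_\Omega$, there is exactly one $f\in Q(\Omega)$ that admits a Borel map $T$ with*

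$$T(x)\in\partial^Mf(x)\quad f\mu\text{-a.e.},\qquad T_\#(f\mu)=\nu .$$

*If $\nu$ is regular, $T$ can be chosen invertible almost everywhere. Its inverse then selects a solution of $(P_H)$ for $\nu$-almost every $H$, and these solutions have distribution $f\mu$.*

*Proof* Let $f$ be the potential. By Lemma 2.1 (iii), $\partial^Mf$ carries every plan in $\Pi(f\mu,\nu)$. The measure $f\mu$ is regular, so Theorem 3.2 (i) and Baire's theorem give $T$. If $\nu$ is regular, take a plan in both residual sets. Uniqueness follows from Theorem 3.1. ∎

*Example 3.1* For the data of Example 2.1, the potential on $\Omega=(0,3)$ is

$$f(x)=\begin{cases}x& x\in(0,1],\\ 1&x\in[1,2],\\ x-1&x\in[2,3).\end{cases}$$

Indeed, take $T(x)=(1,1)$ on $[1,2]$ and $T(x)=(1,x)$ elsewhere. This is the function of [19, Example 3.1], restricted to $\Omega$. The atom of $\nu$ is the common subgradient used there to recognize the solution set $[1,2]$.

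*Remark 3.1* In the plane, regularity is necessary in Theorem 3.2 (i). Suppose that $m$ charges $\Gamma=\{(\varphi(s),s)\mid s\in\mathbb R\}$, where $\varphi$ is Lipschitz, and take $\varepsilon>0$ with $\varepsilon\operatorname{Lip}\varphi<1$. The cones

$$\{x\mid x_2+\varepsilon|x_1-\varphi(s)|\le s\}$$

are the sublevel sets $\{g\le s\}$ of a continuous quasiconvex function $g$. Send each $x\notin\Gamma$ to its unique subgradient. Split each $x\in\Gamma$ equally between the two subgradients with normals $v_\pm$ proportional to $(\pm\varepsilon/2,1)$. Let $\nu$ be the resulting measure.

Every plan in $\Pi(m,\nu)$ is carried by $\partial^Mg$, and each half-plane with normal $v_+$ has a vertex as its only minimizer. Hence the part of any plan with normal $v_+$ has first marginal $\frac12m|_\Gamma$. No map induces such a plan.

The comparison principle gives a regularity estimate that does not depend on the dimension.

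**Corollary 3.2** *Let $\Omega=\mathbb R^n$, $d\mu=e^{-V(x)}dx$ and $d\nu=e^{-W(v,t)}dt\,d\sigma(v)$. If $V$ is $a$-Lipschitz and each $W(v,\cdot)$ is $b$-Lipschitz, then the potential satisfies $f(x+z)\le e^{(a+b)|z|}f(x)$ for all $x,z$.*

*Proof* The function $f(\cdot+z)$ is the potential of translated data satisfying $\mu_z\ge e^{-a|z|}\mu$ and $\nu_z\le e^{b|z|}\nu$. The potential of $(e^{-a|z|}\mu,e^{b|z|}\nu)$ is $e^{(a+b)|z|}f$. Apply Theorem 3.1. ∎

To study plateaus, we characterize the sublevel sets variationally. For $\lambda>0$ and open convex $K\subset\Omega$, put

$$J_\lambda(K)=\lambda\mu(K)-\nu(\mathbb H_K).$$

**Lemma 3.2** *Let $f$ be the potential. Both $K=\{f<\lambda\}$ and $K=\operatorname{int}\{f\le\lambda\}$ satisfy $\nu(\mathbb H_K)=\int_Kf\,d\mu$ and maximize $J_\lambda$. The maximum is $\int(\lambda-f)_+\,d\mu$.*

*Proof* Take a plan in $\Pi(f\mu,\nu)$. For any $K$ and almost every pair, $x\in K$ implies $H\in\mathbb H_K$. Hence $\nu(\mathbb H_K)\ge\int_Kf\,d\mu$, and

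$$J_\lambda(K)\le\int_K(\lambda-f)\,d\mu\le\int(\lambda-f)_+\,d\mu .$$

For the two sets in the statement, the converse implication also holds almost everywhere, because $x$ minimizes $f$ on $H$ and boundaries of convex sets are null. Equality therefore holds throughout. ∎

**Theorem 3.3** *Give the probability measures on $\mathbb H_\Omega$ the narrow topology. For a residual set of $\nu$, the potential is locally constant at $\mu$-almost every point and is not essentially quasiconvex.*

*Proof* We may assume that $\mu(\Omega)=1$. Let $\kappa(\nu)$ be the mass of the atomless part of $f_\#\mu$. If $\kappa(\nu)=0$, then $f$ is locally constant a.e. by Lemma 2.1 (ii).

Let $\nu_0=\sum_{i=1}^rc_i\delta_{H_i}$, where $c_i>0$ and the $H_i$ are distinct and cover $\Omega$. Such probability measures are dense. Put $c=\frac12\min c_i$ and fix $\eta>0$. Since hyperplanes are null, there are disjoint open neighbourhoods $V_i$ of $H_i$ with

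$$\sum_i\mu\Big(\bigcup_{H\in V_i}(H\mathbin\triangle H_i)\Big)<\eta .$$

The conditions $\nu(V_i)>c$ for all $i$ and $\nu(\bigcup_iV_i)>1-c\eta$ define an open neighbourhood of $\nu_0$. Take $\nu$ in it, with potential $f$. For $\lambda>0$, put

$$K=\{f<\lambda\},\qquad I=\{i\mid V_i\not\subset\mathbb H_K\},\qquad P_I=\Omega\setminus\bigcup_{i\in I}H_i .$$

We claim that $|\mu(K)-\mu(P_I)|\le2\eta$. For each $i\in I$, some member of $V_i$ misses $K$, so $\mu(K)\le\mu(P_I)+\eta$. If $I$ contains every index, then $P_I=\emptyset$ and the claim follows.

Otherwise, Lemma 3.2 gives $\lambda\ge\nu(\mathbb H_K)>c$. Let $L$ be the interior of the convex set $\Omega\setminus\bigcup_{i\in I}\bigcup_{H\in V_i}H$. Then $\mu(L)\ge\mu(P_I)-\eta$. The set $\mathbb H_L\setminus\mathbb H_K$ meets no $V_i$, so $\nu(\mathbb H_L)\le\nu(\mathbb H_K)+c\eta$. Now $J_\lambda(L)\le J_\lambda(K)$ gives $\mu(K)\ge\mu(L)-\eta$, which proves the claim.

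Thus the values of $\lambda\mapsto\mu(\{f<\lambda\})$ lie in $2^r$ intervals of length $4\eta$. These values include every point of $(0,1)$ outside the closed jump intervals, and the jumps have total length $1-\kappa(\nu)$. Hence $\kappa(\nu)\le2^{r+2}\eta$. Since $\eta$ was arbitrary, each set $\{\kappa<1/j\}$ has dense interior, and $\{\kappa=0\}$ is residual.

It remains to exclude constant potentials. If $f$ is constant on $\Omega$, then $f=1$ there, and

$$\nu(\{H\mid H\cap D=\emptyset\})\le\mu(\Omega\setminus D)$$

for every compact convex $D\subset\Omega$. The measures violating one of these inequalities form an open set. It is dense: choose $D$ with $\mu(\Omega\setminus D)<\varepsilon$, and move mass $\varepsilon$ to a member of $\mathbb H_\Omega$ that misses $D$.

Finally, if $f$ is nonconstant on $\Omega$, then $\{f>\inf f\}$ has positive measure by Lemma 2.1 (i). When $\kappa(\nu)=0$, this set contains a plateau. ∎

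## 4 Comparisons

We now compare the general theory with the essentially quasiconvex case, and then with earlier results. Away from local minimizers, the map in (1) is uniquely determined and is given by the Greenberg–Pierskalla subdifferential.

**Lemma 4.1** *Let $f\in Q(\Omega)$. At $\mu$-almost every $x$ that is not a local minimizer, $\partial^Mf(x)$ has exactly one element, and it has the form $(v,\langle v,x\rangle)$.*

*Proof* Separating $x$ from $\{f<f(x)\}$ gives one element. If $x$ were interior to a subgradient at $x$, it would be a local minimizer. So every element has the stated form.

If there are two elements, with normals $v_1\neq v_2$, choose from a fixed countable family an open cone $C$ on which $\langle v_1,\cdot\rangle>0>\langle v_2,\cdot\rangle$. Suppose that two such points $x,x'$ have the same cone and that $x'-x\in C$. Each point is then interior to a subgradient at the other. Hence $f\ge f(x)\ge f(x')$ near $x'$, so $x'$ is a local minimizer, a contradiction. By (C), the exceptional points lie in countably many Lipschitz hypersurfaces. ∎

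The potential equals $1$ on $\Omega$ exactly when $\Pi(\mu,\nu)\ne\emptyset$. In this unweighted case, essential quasiconvexity characterizes uniqueness of the plan.

**Theorem 4.1** *Let $\nu$ have no atoms, and let $\pi\in\Pi(\mu,\nu)$. The following are equivalent.*

(i) *$\Pi(\mu,\nu)=\{\pi\}$.*

(ii) *$\pi$ is carried by $\partial^Mg$ for an essentially quasiconvex $g\in Q(\Omega)$ whose set of minimizers is $\mu$-null.*

*Proof* Assume (ii). Every plan is carried by $\partial^Mg$, which is single-valued $\mu$-a.e. by Lemma 4.1. This gives (i).

Assume (i). By Theorem 3.2, $\pi$ is induced by a map. Let $\Sigma=\operatorname{supp}\pi\cap(\Omega\times\mathbb H)$. For $x\in\Omega$, let $R(x)$ consist of those $y\in\Omega$ for which there are $(x_1,H_1),\dots,(x_k,H_k)\in\Sigma$, with $k\geq1$, such that

$$x_1=x,\qquad x_{i+1}\in\operatorname{int}H_i\ \ (i<k),\qquad y\in\operatorname{int}H_k .$$

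The set $R(x)$ is open and $\Omega\setminus R(x)$ is convex. Also, $y\in R(x)$ implies $R(y)\subset R(x)$.

We claim that $x\notin R(x)$. Otherwise there is a cycle with $x_{i+1}\in\operatorname{int}H_i$, indices taken modulo $k$. Let $\pi_i$ be the normalized restriction of $\pi$ to a small neighbourhood of $(x_i,H_i)$, with marginals $m_i$ and $\nu_i$. For small $\varepsilon>0$,

$$\pi+\varepsilon\sum_i(m_{i+1}\otimes\nu_i-\pi_i)\in\Pi(\mu,\nu).$$

Since $\nu_i$ has no atoms, this plan is not induced by a map. This contradicts (i).

The projection of $\Sigma$ is dense in $\Omega$. Choose a sequence $(z_j)$ dense in this projection, and put $u=\sum_j3^{-j}1_{R(z_j)}$. If $(x,H)\in\Sigma$, then $u\ge u(x)$ on $\Omega\cap\operatorname{int}H$. By Lemma 3.1, $g=\tilde u$ equals $u$ a.e., and $\partial^Mg$ carries $\pi$.

By Lemma 2.1 (ii), it suffices to show that $g$ has no plateau. Suppose that $g$ is constant on an open ball $B\subset\Omega$. By uniqueness of ternary expansions with digits $0$ and $1$, each $1_{R(z_j)}$ is constant a.e. on $B$.

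If $z_j\in B$, then $R(z_j)$ meets $B$. Hence $C_j=B\setminus R(z_j)$ is a null convex set containing $z_j$, and $\dim C_j<n$. Among these indices, choose $j$ with $\dim C_j$ maximal, and then choose $z_l\in B\setminus\operatorname{aff}C_j$. Since $z_l\in R(z_j)$, we have $C_l\supset C_j\cup\{z_l\}$. This contradicts maximality. ∎

The next result gives conditions on the data under which the potential is essentially quasiconvex. Disintegrate $d\nu=d\nu_v(t)\,d\sigma(v)$, and put $G(v,t)=\nu_v((-\infty,t))$. For nonempty open convex $K\subset\Omega$,

$$\nu(\mathbb H_K)=\int G(v,h_K(v))\,d\sigma(v).$$

**Theorem 4.2** *Let $\Omega$ be bounded and $1<N<\infty$. Suppose that*

$$\mu\big(\tfrac12K+\tfrac12L\big)^{1/N}\ge\tfrac12\mu(K)^{1/N}+\tfrac12\mu(L)^{1/N}$$

*for all nonempty open convex $K,L\subset\Omega$. Suppose also that $G(v,\cdot)^{1/N}$ is convex on $(-\infty,h_\Omega(v)]$ for $\sigma$-almost every $v$. Then the potential is essentially quasiconvex.*

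*Proof* Suppose that there is a plateau at a level $\lambda>\inf f$. The sets $K_0=\{f<\lambda\}$ and $K_1=\operatorname{int}\{f\le\lambda\}$ are nonempty and have different measures. By Lemma 3.2, both maximize $J_\lambda$, with a value $c>0$.

Put $b_i=\nu(\mathbb H_{K_i})^{1/N}$. Then $\lambda\mu(K_i)=c+b_i^N$, so $b_0\ne b_1$. Let $K=\frac12(K_0+K_1)$. The convexity assumption and the triangle inequality in $L^N(\sigma)$ give $\nu(\mathbb H_K)^{1/N}\le\frac12(b_0+b_1)$. Since $b\mapsto(c+b^N)^{1/N}$ is increasing and strictly convex,

$$(\lambda\mu(K))^{1/N}\ge\tfrac12(c+b_0^N)^{1/N}+\tfrac12(c+b_1^N)^{1/N}>(c+\nu(\mathbb H_K))^{1/N}.$$

Thus $J_\lambda(K)>c$, a contradiction. ∎

*Example 4.1* Let $n\ge2$, and let $\mu$ be normalized Lebesgue measure on a bounded $\Omega$. Let

$$d\nu=(t-a(v))^{p-1}\,dt\,d\sigma(v)\quad\text{on }\{a(v)<t<h_\Omega(v)\},$$

where $a$ is bounded and Borel. If $p\ge n$, the Brunn–Minkowski inequality and Theorem 4.2 with $N=n$ show that the potential is essentially quasiconvex.

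This threshold is sharp. Let $0<p<n$, let $\Omega$ be the unit ball, let $\sigma$ be the uniform probability measure, and let $a>0$ be a small constant. By uniqueness, $f$ is radial. By Lemma 3.2, the number $s=\mu(\{f<\lambda\})$ maximizes $\lambda s-\Psi(s)$ on $[0,1]$, where

$$\Psi(s)=\tfrac1p(s^{1/n}-a)_+^p .$$

Hence $f(x)=\psi'_+(|x|^n)$, where $\psi$ is the greatest convex minorant of $\Psi$. If $(p-1)/(1-a)<n-1$, then $\Psi$ is strictly concave near $1$, so $\psi$ is affine there with positive slope. Thus $f$ vanishes near the origin and has a plateau at a positive level.

The sublevel sets of the potential solve a nested family of Minkowski problems. We use the weighted form of Aleksandrov's variational formula [13]. Let $K$ be nonempty, bounded, open and convex, with outer normal $n_K$. Let $\rho\ge0$ be continuous near $\operatorname{cl}K$, let $\varphi\in C(S^{n-1})$, and put

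$$K_s=\{x\mid\langle v,x\rangle<h_K(v)+s\varphi(v)\text{ for all }v\in S^{n-1}\}.$$

Then the derivative of $\int_{K_s}\rho\,dx$ at $s=0$ is $\int_{\partial K}\varphi(n_K)\rho\,d\mathcal H^{n-1}$.

**Corollary 4.1** *Let $n\ge2$, $d\mu=\rho\,dx$ and $d\nu=q(v,t)\,dt\,d\sigma(v)$, with $\rho$ continuous on $\Omega$ and $q$ continuous on $\mathbb H_\Omega$. Let $f$ be the potential. If $K=\{f<\lambda\}$ is nonempty and has compact closure in $\Omega$, then*

$$\lambda\,(n_K)_\#\big(\rho\,\mathcal H^{n-1}|_{\partial K}\big)=q(\cdot,h_K)\,\sigma .$$

*Proof* For small $|s|$, we have $K_s\subset\Omega$ and $h_{K_s}\le h_K+s\varphi$. Hence

$$\lambda\mu(K_s)-\int G(v,h_K(v)+s\varphi(v))\,d\sigma(v)\le J_\lambda(K_s)\le J_\lambda(K),$$

with equality at $s=0$. The derivative of the left side therefore vanishes at $0$, for every $\varphi$. ∎

For $\rho=1$ and $q=t_+^{p-1}$ with $p>1$, this is the equation of Lutwak's $L_p$ Minkowski problem [14].

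We close with the closest earlier results and the ideas borrowed from them.

*The density.* The set function $A\mapsto\nu(\{H\mid H\cap A\ne\emptyset\})$ is submodular. The minimization in Theorem 3.1 and the level-set principle in Lemma 3.2 adapt the least favourable measures of Huber and Strassen [10] and, in the finite case, Fujishige's lexicographically optimal base [6]. The convex minorant in Example 4.1 is the ironing of Myerson [18]. What we add is the identification of the density as a unique usc quasiconvex potential for $\partial^M$, the transport maps, and the results on essential quasiconvexity.

*Transport potentials.* Artstein-Avidan, Sadovsky and Wyczesany [1] obtain potentials for costs with infinite values under compatibility conditions on the marginals. For $\bar c$, a constant is such a potential whenever a plan exists. Corollary 3.1 requires neither compatibility nor equal masses. Bogachev and Kolesnikov [2] construct transport maps $f\nabla f/|\nabla f|$ with quasiconvex $f$. These prescribe the joint law of the normal and the value of $f$, whereas (1) prescribes the law of the half-space.

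*Maps.* Champion, De Pascale and Juutinen [4] and Jylhä [11] obtain maps in $L^\infty$ transport by selecting special plans. Theorem 3.2 shows that, for half-spaces, maps are residual among all plans. The use of continuity points comes from the Baire category method for differential inclusions; see Kirchheim [12]. For Brenier's theorem, it suffices that the source measure vanish on graphs of differences of convex functions [7]. By Remark 3.1, Theorem 3.2 (i) requires all Lipschitz curves in the plane to be null.

*Cycles.* The absence of cycles in the proof of Theorem 4.1 is a form of cyclic quasimonotonicity, and the sets $R(x)$ come from revealed preference theory [9]. For the quasiconvex version of Rockafellar's integration theorem, see De Pascale and Pegon [5]. The new point in Theorem 4.1 is the equivalence with uniqueness of the plan.

## 5 Conclusion

Under the standing assumptions on $\mu$, every finite distribution of half-spaces meeting $\Omega$ is the image of $f\mu$ under a selection of $\partial^Mf$, for exactly one $f\in Q(\Omega)$. The generic potential is non-essentially quasiconvex, so the class of functions studied in [19] cannot be avoided in this problem. For bounded $\Omega$, essential quasiconvexity follows from a Brunn–Minkowski condition. For atomless $\nu$, it characterizes uniqueness of an unweighted plan, together with the requirement that the minimizers form a null set. We have shown that regularity is necessary in Theorem 3.2 (i) in the plane, but have not determined the exact condition in dimension three and higher.

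## References

1. Artstein-Avidan, S., Sadovsky, S., Wyczesany, K.: Optimal measure transportation with respect to non-traditional costs. Calc. Var. Partial Differential Equations 62, 35 (2023)
2. Bogachev, V. I., Kolesnikov, A. V.: Mass transport generated by a flow of Gauss maps. J. Funct. Anal. 256, 940–957 (2009)
3. Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. 44, 375–417 (1991)
4. Champion, T., De Pascale, L., Juutinen, P.: The ∞-Wasserstein distance: local solutions and existence of optimal transport maps. SIAM J. Math. Anal. 40, 1–20 (2008)
5. De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
6. Fujishige, S.: Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. 5, 186–196 (1980)
7. Gigli, N.: On the inverse implication of Brenier–McCann theorems and the structure of $(P_2(M),W_2)$. Methods Appl. Anal. 18, 127–158 (2011)
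8. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
9. Houthakker, H. S.: Revealed preference and the utility function. Economica 17, 159–174 (1950)
10. Huber, P. J., Strassen, V.: Minimax tests and the Neyman–Pearson lemma for capacities. Ann. Statist. 1, 251–263 (1973)
11. Jylhä, H.: The $L^\infty$ optimal transport: infinite cyclical monotonicity and the existence of optimal transport maps. Calc. Var. Partial Differential Equations 52, 303–326 (2015)
12. Kirchheim, B.: Deformations with finitely many gradients and stability of quasiconvex hulls. C. R. Acad. Sci. Paris Sér. I Math. 332, 289–294 (2001)
13. Kryvonos, L., Langharst, D.: Weighted Minkowski's existence theorem and projection bodies. Trans. Amer. Math. Soc. 376, 8447–8493 (2023)
14. Lutwak, E.: The Brunn–Minkowski–Firey theory I: mixed volumes and the Minkowski problem. J. Differential Geom. 38, 131–150 (1993)
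15. Martínez-Legaz, J. E.: Quasiconvex duality theory by generalized conjugation methods. Optimization 19, 603–652 (1988)
16. McCann, R. J.: Existence and uniqueness of monotone measure-preserving maps. Duke Math. J. 80, 309–323 (1995)
17. Moreau, J. J.: Inf-convolution, sous-additivité, convexité des fonctions numériques. J. Math. Pures Appl. 49, 109–154 (1970)
18. Myerson, R. B.: Optimal auction design. Math. Oper. Res. 6, 58–73 (1981)
19. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for non-essentially quasiconvex programming. Optim. Lett. 11, 1699–1712 (2017)
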